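\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\J}{\mathbb{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Kk}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{On the Limits of Model Reduction for Linear Quantum Stochastic Systems with a Nearly Pure Steady State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the role of purity in model reduction of asymptotically stable linear quantum stochastic systems with vacuum inputs and no static squeezing. Techakesari and Nurdin showed that such a system is quasi-balanceable if its steady state is pure, so that its truncation error is controlled by the discarded Hankel singular values. We determine how far purity can be relaxed. Consider systems with $n\geq3$ modes and steady-state purity at least $e^{-\eps}$, where $0<\eps\leq1$. The worst ratio of the optimal physically realizable $H^\infty$ reduction error to the sum of the discarded Hankel singular values is $\exp(\sqrt{32\eps n})$, up to a factor polynomial in $n/\eps$. The lower bound covers all stable physically realizable models, however they are computed. Furthermore, a fixed positive bound on the R\'enyi entropy of order $\alpha$ of the steady state keeps this ratio polynomial in $n$ if and only if $\alpha\leq1/2$. We also construct nearly pure cascades of parametric oscillators from which no mode can be removed with error below one, although the smallest quarter of their Hankel singular values has a sum tending to zero as $n$ grows.
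\end{abstract}

\noindent{\bf Keywords:} Linear quantum stochastic systems, model reduction, lower bounds, Hankel singular values, Gaussian states, R\'enyi entropy

\section{Introduction} \label{sec:intro}

Networks of optical cavities and parametric amplifiers are modeled by linear quantum stochastic systems. The matrices of such a model obey algebraic identities, known as physical realizability, which express the preservation of commutation relations \cite{JNP08}. When a large network is replaced by a smaller one that is to be built, the replacement must obey the same identities. For classical systems, the attainable reduction error is governed by the discarded Hankel singular values \cite{Glover84}. It is therefore natural to ask when these numbers still govern the error in the quantum setting.

Nurdin \cite{Nurd14} showed that they do for quasi-balanceable systems, whose two Gramians can be brought to Williamson form by one symplectic transformation. Techakesari and Nurdin \cite{TN15}, building on \cite{KY12,Yama12}, then found a physical sufficient condition: a stable system without static squeezing is quasi-balanceable whenever its steady state is pure. For general systems, physically realizable reduced models can be computed by tangential interpolation \cite{TN17}, by $H^2$ optimization \cite{WXZP24}, and by a symplectic rational Krylov iteration \cite{BZ26}. These works provide constructions. We know of no earlier lower bound showing that the best physically realizable model can be arbitrarily worse than the best classical model of the same order for systems that are nearly pure.

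Exact purity is a fragile property, and one might expect the consequences of \cite{TN15} to survive, with a slightly larger constant, at a purity of $99\%$. In this paper we show that they do not, and we find the rate at which they fail. Let $K_n(\eps)$ be the worst ratio of the optimal physically realizable error to the sum of the discarded Hankel singular values, over stable $n$-mode systems without static squeezing whose steady state has purity at least $e^{-\eps}$. Our main result, Theorem \ref{thm:main}, states that
\[
 c_1\sqrt{\eps/n}\;e^{\sqrt{32\eps n}}\leq K_n(\eps)\leq c_2\,n\,e^{\sqrt{32\eps n}}
 \qquad (n\geq3,\ 0<\eps\leq1),
\]
with absolute constants $c_1,c_2>0$. The lower bound allows the reduced model to use ideal squeezers and additional vacuum inputs, whose contribution to the output is counted as error. The upper bound uses neither. The quantity that controls the ratio is the R\'enyi entropy of order $1/2$ of the steady state. No entropy of higher order, including the von Neumann entropy, can take its place (Corollary \ref{cor:renyi}). We also show that a system of purity at least $e^{-\eps}$ can lie at $H^\infty$ distance $e^{\sqrt{8\eps n}}$ from the quasi-balanceable class, and no farther, again up to polynomial factors.

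Several ingredients have precedents. The all-pass property of pure systems is from \cite{Yama12}, and the splitting of a system into pure and mixed factors is due to Levitt and Gu\c{t}\u{a}; see \cite[Theorem 2]{LGN16}. Our gain estimate is a quantitative counterpart of these facts. Its mode-by-mode proof is patterned on that of the classical balanced truncation bound. Frequency domain conditions for physical realizability appear in \cite{SP12}, and $J$-spectral factorization is applied to a realizability problem in \cite{TVP22}. We also use the mirror symmetry of poles and zeros \cite{DZLP24}. The growth of covariances along cascades of oscillators is studied in \cite{VPJ17}.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:upper} proves the upper bounds against which our examples are measured, and Section \ref{sec:lower} constructs the examples. Section \ref{sec:application} combines the two to obtain the results on purity and entropy, and Section \ref{sec:conclusion} concludes.

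\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

We write $\imath=\sqrt{-1}$, and use ${}^\top$ and ${}^\dag$ for the transpose and the conjugate transpose. The symbol $\J$ stands for $I\otimes\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, with the size determined by the context. Thus $\J^\top=\J^{-1}=-\J$. The Euclidean norm of a vector is $|\cdot|$, and the operator norm is $\|\cdot\|$.

Transfer functions are real, rational and proper. We put $F^\sim(s)=F(-s)^\top$ and $\|F\|_\infty=\sup_{\omega\in\mathbb{R}}\|F(\imath\omega)\|$. We call $F$ stable if its poles lie in the open left half plane, and antistable if $F^\sim$ is stable. If $F$ has no imaginary poles, $[F]_+$ is its strictly proper stable part. The McMillan degree $\deg F$ is the degree of the least common denominator of all minors of $F$. A system and its transfer function are denoted by the same letter.

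\subsection{The class of systems and their steady states}

A linear quantum stochastic system with $n$ modes, $m$ input fields and $\ell\leq m$ output fields has the quadrature form
\[
 dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw,
\]
where $x,w,y$ have $2n,2m,2\ell$ components. The real matrices satisfy the physical realizability identities \cite{JNP08,Nurd14}
\begin{equation} \label{eq:pr}
 A\J+\J A^\top+B\J B^\top=0,\qquad \J C^\top+B\J D^\top=0,\qquad D\J D^\top=\J.
\end{equation}
A cascade of such systems is again such a system \cite{GJ09}. For any $F(s)=C(sI-A)^{-1}B+D$ and any skew-symmetric $\Theta$ with $A\Theta+\Theta A^\top+B\J B^\top=0$, direct expansion gives
\begin{equation} \label{eq:expansion}
 F\J F^\sim=D\J D^\top+U-U^\sim,\qquad U(s)=C(sI-A)^{-1}(\Theta C^\top+B\J D^\top).
\end{equation}
In particular, every physically realizable $G$ satisfies $G\J G^\sim=\J$.

We call a physically realizable system \emph{admissible} if $A$ is Hurwitz and $D$ consists of the first $2\ell$ rows of a unitary symplectic matrix. The second condition excludes static squeezing. It is the hypothesis under which \cite{TN15} relates pure systems to passive ones. A unitary symplectic change of the input affects none of the quantities studied below, so we take $D=[I\ \ 0]$ for admissible systems. Then $C=D\J B^\top\J$ and $\|G\|_\infty\geq1$.

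The Gramians $P$ and $Q$ solve $AP+PA^\top+BB^\top=0$ and $A^\top Q+QA+C^\top C=0$. With vacuum inputs, $P$ is the covariance matrix of the Gaussian steady state $\rho$. By Williamson's theorem, a symplectic change of state gives $P=\diag(\nu_1I_2,\ldots,\nu_nI_2)$ with $\nu_j\geq1$. We write $\nu_j=\cosh r_j$ with $r_j\geq0$, and call the $r_j$ the \emph{mixing parameters}. They depend continuously on $P$, and they all vanish exactly when $\rho$ is pure.

The state $\rho$ is unitarily equivalent to a product of thermal states, whose eigenvalues are geometric sequences with ratios $\xi_j=\tanh^2(r_j/2)$; see \cite{WPG12}. Its R\'enyi entropies are therefore
\begin{equation} \label{eq:renyi}
 S_\alpha=\frac{\ln\Tr\rho^\alpha}{1-\alpha}=\frac{1}{1-\alpha}\sum_{j=1}^n\ln\frac{(1-\xi_j)^\alpha}{1-\xi_j^\alpha}.
\end{equation}
They are nonincreasing in $\alpha\in(0,\infty]$, where $\alpha=1$ and $\alpha=\infty$ are defined by limits. The cases $\alpha=1/2$ and $\alpha=2$ give
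\begin{equation} \label{eq:purity}
 S_{1/2}=\sum_{j=1}^n r_j,\qquad \Tr\rho^2=\prod_{j=1}^n\frac{1}{\cosh r_j}.
\end{equation}
The number $\Tr\rho^2$ is the \emph{purity}.

\subsection{Hankel singular values and reduced models}

Let $\Hk_F$ be the Hankel operator of $[F]_+$, with singular values $\sigma_1(F)\geq\sigma_2(F)\geq\cdots$. For a realization with Hurwitz $A$, these are the square roots of the eigenvalues of $PQ$, followed by zeros. We use the following classical facts \cite{Glover84,ZDG96}. The operator $\Hk_F$ has rank $\deg[F]_+$ and norm at most $\|F\|_\infty$, so that
\begin{equation} \label{eq:weyl}
 |\sigma_j(F)-\sigma_j(F')|\leq\|F-F'\|_\infty.
\end{equation}
For stable $F$ and $d\geq0$, balanced truncation gives a stable $F_0$ with
\begin{equation} \label{eq:bt}
 \deg F_0\leq d,\qquad F_0(\infty)=F(\infty),\qquad \|F-F_0\|_\infty\leq2\sum_{j>d}\sigma_j(F).
\end{equation}
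Taking $d=0$ shows, for any $F$ without imaginary poles, that
\begin{equation} \label{eq:riesz}
 \|[F]_+\|_\infty\leq2\deg([F]_+)\,\|\Hk_F\|\leq2\deg([F]_+)\,\|F\|_\infty.
\end{equation}

\begin{definition}
Let $G$ be admissible. A \emph{$k$-mode model} of $G$ is an asymptotically stable physically realizable system with at most $k$ modes (possibly none), $\ell$ output fields and $m'\geq m$ input fields. Write its transfer function as $[F\ \ N]$, where $F$ has $2m$ columns. Its \emph{error} is $\|[G-F\ \ N]\|_\infty$. Let $E_k(G)$ be the infimum of the error over all $k$-mode models. Let $\bar E_k(G)\geq E_k(G)$ be the infimum over those with $m'=m$ and $F(\infty)=D$. The \emph{Hankel tail} is $\tau_k(G)=\sum_{j>2k}\sigma_j(G)$.
\end{definition}

By \eqref{eq:weyl} and \eqref{eq:bt}, the least error of an unconstrained stable approximant of degree at most $2k$ lies between $\tau_k/(2n)$ and $2\tau_k$. So $E_k/\tau_k$ measures the cost of physical realizability, up to a factor of order $n$.

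A system is \emph{quasi-balanceable} if one symplectic change of state makes both $P$ and $Q$ of the form $\diag(a_1I_2,\ldots,a_nI_2)$, with possibly different entries. Its Hankel singular values then come in equal pairs. If it is minimal and $\sigma_{2k}>\sigma_{2k+1}$, quasi-balanced truncation gives $\bar E_k\leq\tau_k$ \cite{Nurd14}. By \cite{TN15}, admissible systems with a pure steady state are quasi-balanceable. These are the results whose limits we examine.

\section{Upper bounds for systems with a mixed steady state} \label{sec:upper}

\subsection{The gain of a system in terms of its steady state}

An admissible system with a pure steady state has gain one. To extend this to mixed states we begin with a single mode. For complex matrices $Z$ and $B$ of compatible even sizes, with $Z$ invertible, put
\[
 \Phi(Z,B)=I+\J B^\dag\J Z^{-1}B.
\]

\begin{lemma} \label{lem:onemode}
Let $Z\in\mathbb{C}^{2\times2}$ be invertible, $B\in\mathbb{C}^{2\times2m}$, and $\nu=\cosh r$ with $r\geq0$. If $\nu(Z+Z^\dag)=BB^\dag$ and $Z\J+\J Z^\dag=B\J B^\dag$, then $\|\Phi(Z,B)\|\leq e^{2r}$.
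\end{lemma}
\begin{proof}
Given $u$, put $x=Z^{-1}Bu$, $v=B^\dag x$ and $y=\Phi(Z,B)u=u+\J B^\dag\J x$. The first hypothesis gives $|v|^2=2\nu\Re(x^\dag Zx)=2\nu\Re(v^\dag u)$, that is, $|v-\nu u|=\nu|u|$. The second gives
\[
 By=Zx+(Z\J+\J Z^\dag)\J x=\J Z^\dag\J x.
\]
Consequently,
\begin{align*}
 |y-u|^2=|B^\dag\J x|^2&=-2\nu\Re(x^\dag\J Z^\dag\J x)=-2\nu\Re(v^\dag y)\\
 &\leq2\nu^2|u||y|-2\nu^2\Re(u^\dag y).
\end{align*}
Expanding the left side, we obtain
\[
 |u|^2+|y|^2\leq2\nu^2|u||y|-2(\nu^2-1)\Re(u^\dag y)\leq(4\nu^2-2)|u||y|.
\]
Since $4\nu^2-2=e^{2r}+e^{-2r}$, this implies $|y|\leq e^{2r}|u|$.
\end{proof}

\begin{theorem} \label{thm:gain}
Every admissible system satisfies $\|G\|_\infty\leq\exp(2S_{1/2})$.
\end{theorem}
\begin{proof}
Take $P=\diag(\nu_1I_2,\ldots,\nu_nI_2)$ and let $Z=\imath\omega I-A$. Then $G(\imath\omega)=D\Phi(Z,B)$, and
\begin{equation} \label{eq:two}
 ZP+PZ^\dag=BB^\dag,\qquad Z\J+\J Z^\dag=B\J B^\dag.
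\end{equation}
By continuity we may discard finitely many $\omega$ and assume that all leading principal submatrices of $Z$ are invertible. We show by induction on $n$ that \eqref{eq:two} then implies $\|\Phi(Z,B)\|\leq\prod_je^{2r_j}$. The case $n=1$ is Lemma \ref{lem:onemode}.

Partition $Z$ and the rows of $B$ so that the second block is the last mode. Put
\[
 U_1=-Z_{21}Z_{11}^{-1},\quad U=[U_1\ \ I],\quad
 V=\begin{bmatrix}-Z_{11}^{-1}Z_{12}\\ I\end{bmatrix},\quad
 \hat Z=Z_{22}+U_1Z_{12},\quad \hat B=UB.
\]
Then $UZ=[0\ \ \hat Z]$. Multiplying \eqref{eq:two} by $U$ on the left and $U^\dag$ on the right shows that $(\hat Z,\hat B)$ satisfies the hypotheses of Lemma \ref{lem:onemode} with $\nu=\nu_n$. The leading blocks of \eqref{eq:two} show that the induction hypothesis applies to $\Phi_1=\Phi(Z_{11},B_1)$.

Multiplying the second identity in \eqref{eq:two} by $[I\ \ 0]$ on the left and $U^\dag$ on the right gives $B_1\J\hat B^\dag=Z_{11}\J U_1^\dag+Z_{12}\J$. Hence
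\begin{align*}
 \Phi_1\J\hat B^\dag\J
 &=\big(\J\hat B^\dag-\J B_1^\dag U_1^\dag+\J B_1^\dag\J Z_{11}^{-1}Z_{12}\J\big)\J\\
 &=\J B_2^\dag\J-\J B_1^\dag\J Z_{11}^{-1}Z_{12}=\J B^\dag\J V.
\end{align*}
As $Z^{-1}=\diag(Z_{11}^{-1},0)+V\hat Z^{-1}U$, it follows that
\[
 \Phi(Z,B)=\Phi_1+\J B^\dag\J V\hat Z^{-1}\hat B=\Phi_1\,\Phi(\hat Z,\hat B).
\]
This completes the induction, and \eqref{eq:purity} gives the theorem.
\end{proof}

Example \ref{ex:chain} below shows that equality can be approached for every $n$.

\subsection{Restoring physical realizability after truncation}

We will correct a classical balanced truncation so that it satisfies $F\J F^\sim=\J$. When there are fewer outputs than inputs, a minimal realization of such an $F$ can have a singular commutation matrix. The next lemma removes this degeneracy by an arbitrarily small perturbation.

\begin{lemma} \label{lem:density}
Let $F$ be a stable $2\ell\times2m$ transfer function with $\deg F\leq2k$, $F\J F^\sim=\J$ and $F(\infty)=D=[I\ \ 0]$. Then $F$ is an $H^\infty$ limit of admissible systems with at most $k$ modes and feedthrough $D$.
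\end{lemma}
\begin{proof}
Call $(A,B,C,\Theta)$ \emph{good} if $A$ is Hurwitz, $(A,B)$ is controllable, $\Theta$ is real skew-symmetric, and
\begin{equation} \label{eq:good}
 A\Theta+\Theta A^\top+B\J B^\top=0,\qquad \Theta C^\top+B\J D^\top=0.
\end{equation}
Take a minimal realization of $F$ and define $\Theta$ by the first equation. The second follows from \eqref{eq:expansion} and observability, so this realization is good. If $\Theta$ is invertible, a change of state makes it equal to $\J$ and yields \eqref{eq:pr}. We must therefore arrange that $\Theta$ is invertible.

For a good realization, split $B=[B_1\ \ B_2]$ after $2\ell$ columns and put $M=A-\frac12B_1C$. Then \eqref{eq:good} is equivalent to $B_1=\Theta C^\top\J$ together with
\[
 \Psi(M,B_2,\Theta):=M\Theta+\Theta M^\top+B_2\J B_2^\top=0.
\]
With $C$ fixed, every nearby zero of $\Psi$ thus defines a good realization with a nearby transfer function. Let $\Kk=\ker\Theta$ and $\Kk_0=\Kk\cap\ker B_2^\top$. On $\Kk$ we have $B_1^\top=0$ and $M^\top=A^\top$. By controllability,
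\begin{equation} \label{eq:noinv}
 \Kk_0\text{ contains no nonzero $M^\top$-invariant subspace.}
\end{equation}
Also, $\Psi=0$ implies $M^\top\Kk_0\subseteq\Kk$. Hence $\Kk_0\neq\Kk$ unless $\Kk=0$. If $m=\ell$, then $B_2$ is absent, so $\Kk=\Kk_0=0$ and we are done.

Let $m>\ell$. If the state dimension is odd, we first add one state. Choose $\lambda>0$ such that $-\lambda$ is not an eigenvalue of $A$, and a real row $b\neq0$ with $b\J F(\lambda)^\top=0$. The realization with matrices $\diag(A,-\lambda)$, $[B^\top\ \ b^\top]^\top$ and $[C\ \ 0]$ is controllable and has transfer function $F$. The first equation of \eqref{eq:good} gives the new row $[\,b\J B^\top(\lambda I-A^\top)^{-1}\ \ 0\,]$ of $\Theta$. The new row of the second equation then reads $b\J F(\lambda)^\top=0$. So we may assume a good realization of even dimension at most $2k$. Suppose $\Kk\neq0$, so that $\dim\Kk\geq2$.

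Regard $\Psi$ as a map into the skew-symmetric matrices, with the trace inner product. A skew-symmetric $Y$ is orthogonal to all derivatives of $\Psi$ in $M$ and $B_2$ exactly when $\Theta Y=0$ and $B_2^\top Y=0$, that is, when its range lies in $\Kk_0$. If $Y$ is also orthogonal to the derivatives in $\Theta$, then $M^\top Y+YM=0$. Its range is then $M^\top$-invariant, and $Y=0$ by \eqref{eq:noinv}. Thus $\Psi$ is a submersion at our point, and every vector in the kernel of its derivative is tangent to a curve of zeros.

The same computation shows that the derivatives in $M$ and $B_2$ span all skew forms vanishing on $\Kk_0\times\Kk_0$. Hence a variation $\dot\Theta$ extends to a tangent vector if and only if
\[
 (M^\top v)^\top\dot\Theta w+v^\top\dot\Theta M^\top w=0\qquad(v,w\in\Kk_0).
\]
These are at most $\binom{\dim\Kk_0}{2}<\binom{\dim\Kk}{2}$ linear conditions on the restriction of $\dot\Theta$ to $\Kk\times\Kk$. They have a solution whose restriction is nonzero. Along a corresponding curve of zeros, the Schur complement of $\Theta+t\dot\Theta+o(t)$ on $\Kk$ is $t$ times that restriction plus $o(t)$. The rank of $\Theta$ therefore increases for small $t\neq0$. Finitely many such perturbations, each arbitrarily small, make $\Theta$ invertible.
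\end{proof}

\begin{theorem} \label{thm:upper}
For every admissible $n$-mode system and $1\leq k<n$,
\[
 \bar E_k(G)\leq192\,k\,\|G\|_\infty^2\,\tau_k(G)\leq192\,k\,e^{4S_{1/2}}\,\tau_k(G).
\]
\end{theorem}
\begin{proof}
Let $d=2k$ and $\gamma=\|G\|_\infty\geq1$. Take $F_0$ from \eqref{eq:bt}, so that $\delta=\|G-F_0\|_\infty\leq2\tau_k$. By Theorem \ref{thm:gain}, it suffices to prove $\bar E_k\leq48d\gamma^2\delta$. If $24d\gamma\delta>1$, the static model $D$ has error at most $2\gamma$, which is small enough. Assume $24d\gamma\delta\leq1$.

The defect $\Omega=F_0\J F_0^\sim-\J$ is strictly proper, and $\|\Omega\|_\infty\leq2\gamma\delta+\delta^2\leq3\gamma\delta$. Let $(A_0,B_0,C_0,D)$ be a minimal realization of $F_0$. Let $\mathcal{X}$ be the finite-dimensional space of $2\ell\times2\ell$ functions $C_0(sI-A_0)^{-1}M$ with $M$ real. On the ball $\|X\|_\infty\leq12d\gamma\delta$ of $\mathcal{X}$, consider the map
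\[
 X\longmapsto\big[\Omega(I+X^\sim)^{-1}\big]_+\J^{-1}.
\]
The radius is at most $1/2$, so $(I+X)^{-1}$ is stable with norm at most $2$. The function in brackets has the form $F_0W_1+W_2$ with $W_1,W_2$ antistable. By partial fractions, its stable part lies in $\mathcal{X}$. By \eqref{eq:riesz}, the map is continuous and its values have norm at most $4d\|\Omega\|_\infty\leq12d\gamma\delta$. Brouwer's theorem gives a fixed point $X=C_0(sI-A_0)^{-1}M$.

Put $Y=I+X$. The fixed point equation says that $(\J+\Omega)(Y^\sim)^{-1}=Y\J+W$, with $W$ antistable and strictly proper. Thus $R=\J+\Omega-Y\J Y^\sim=WY^\sim$ is antistable and strictly proper. Since $R^\sim=-R$, it is also stable, and so $R=0$.

It follows that $F=Y^{-1}F_0$ is stable and satisfies $F\J F^\sim=\J$. It has the realization $(A_0-MC_0,B_0-MD,C_0,D)$, so $\deg F\leq d$. Finally,
\[
 \|G-F\|_\infty=\|Y^{-1}(XG+G-F_0)\|_\infty\leq2(12d\gamma^2\delta+\delta)\leq48d\gamma^2\delta.
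\]
Lemma \ref{lem:density} completes the proof.
\end{proof}

The factor $e^{4S_{1/2}}$ results from several estimates made in succession. The next section shows that its exponent nevertheless cannot be lowered.

\section{Lower bounds for physically realizable model reduction} \label{sec:lower}

\subsection{Cascades with separated time scales}

Our examples are cascades in which each stage is much faster than the one before. Speeding up $(A,B,C,D)$ by a factor $\Lambda$ means replacing it by $(\Lambda A,\sqrt\Lambda B,\sqrt\Lambda C,D)$. This preserves \eqref{eq:pr} and both Gramians, and changes $G(s)$ to $G(s/\Lambda)$. The two lemmas of this subsection concern arbitrary linear systems.

\begin{lemma} \label{lem:cascade}
Let $G_j=(A_j,B_j,C_j,D_j)$, $j=1,2$, have Hurwitz state matrices and controllability Gramians $P_j$, and let $D_1D_1^\top=I$. As $\Lambda\to\infty$, the controllability Gramian of the cascade $G_2(s/\Lambda)G_1(s)$ tends to $\diag(P_1,P_2)$. Its Hankel singular values tend to those of $G_2(0)G_1$ together with those of $G_2$.
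\end{lemma}
\begin{proof}
Put $X_j=(sI-A_j)^{-1}B_j$ and $Y_j=C_j(sI-A_j)^{-1}$. By Parseval's identity, the Gramians of the cascade are the Gram matrices, in $L^2(\imath\mathbb{R},d\omega/2\pi)$, of the rows and the columns, respectively, of
\[
 \begin{bmatrix}X_1(s)\\ \Lambda^{-1/2}X_2(s/\Lambda)G_1(s)\end{bmatrix}
 \quad\text{and}\quad
 \begin{bmatrix}G_2(s/\Lambda)Y_1(s)&\Lambda^{-1/2}Y_2(s/\Lambda)\end{bmatrix}.
\]
By dominated convergence, replacing $G_1(s)$ by $D_1$ and $G_2(s/\Lambda)$ by $G_2(0)$ changes these functions by $o(1)$ in $L^2$. The dilations $f\mapsto\Lambda^{-1/2}f(\cdot/\Lambda)$ are unitary and tend weakly to zero, so the off-diagonal blocks vanish in the limit. The diagonal blocks tend to the Gramians of $G_2(0)G_1$ and of $G_2$.
\end{proof}

The second lemma says that an approximant cannot use the same state variable on both time scales.

\begin{lemma} \label{lem:split}
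Let $F_i$ be stable transfer functions of a fixed size, with $\deg F_i\leq d$ and $\sup_i\|F_i\|_\infty<\infty$, and let $\Lambda_i\to\infty$. Along a subsequence, $F_i(s)\to F_{\rm lo}(s)$ and $F_i(\Lambda_is)\to F_{\rm hi}(s)$ for all but finitely many $s$. The limits are stable and satisfy $\deg F_{\rm lo}+\deg F_{\rm hi}\leq d$.
\end{lemma}
\begin{proof}
We pass to subsequences freely. Let $z_{ij}$ be the poles of $F_i$, with McMillan multiplicities. Assume their number is constant, that $d_0$ of the sequences $(z_{ij})_i$ converge, and that the others tend to infinity. The polynomials $\chi_i(s)=\prod_j(s-z_{ij})/(1+|z_{ij}|)$ may be assumed to converge to a nonzero polynomial $\chi$ of degree $d_0$.

For each minor $f_i$ of $F_i$, the product $\chi_if_i$ is a polynomial of degree at most $d$. It is uniformly bounded on $[0,1]$, so it too may be assumed to converge. Thus $F_i$ converges off the zeros of $\chi$ to a real rational $F_{\rm lo}$, and $\chi$ is a common denominator of the minors of $F_{\rm lo}$. The limit is bounded in the closed right half plane. It is therefore proper and stable, and $\deg F_{\rm lo}\leq d_0$.

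The same argument applies to $F_i(\Lambda_is)$, whose poles are $z_{ij}/\Lambda_i$. The limiting common denominator now has degree at most $d$ and vanishes to order at least $d_0$ at the origin. Since $F_{\rm hi}$ has no pole there, $\deg F_{\rm hi}\leq d-d_0$.
\end{proof}

\subsection{Nearly pure systems from which no mode can be removed}

When all outputs are retained, the number of modes is a winding number. This gives an obstruction that does not depend on the Hankel singular values.

\begin{proposition} \label{prop:winding}
If $G$ is admissible with $n$ modes and $\ell=m$, then $E_k(G)\geq1$ and $\bar E_k(G)\geq2$ for all $k<n$.
\end{proposition}
\begin{proof}
Here $D=I$, and \eqref{eq:pr} gives $A-BC=\J A^\top\J$, which is similar to $-A^\top$. So $\det G(s)=\det(sI+A^\top)/\det(sI-A)$ has $2n$ zeros in the open right half plane.

Let $[F\ \ N]$ be a $k$-mode model with error $\eta$, and put $F_\theta=(1-\theta)G+\theta F$ for $0\leq\theta\leq1$. From $G\J G^\sim=\J$ and $F\J F^\sim+N\J N^\sim=\J$ we get
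\[
 F_\theta\J F_\theta^\sim=\J-\theta(1-\theta)(G-F)\J(G-F)^\sim-\theta N\J N^\sim.
\]
The last two terms together have norm at most $\eta^2$, and at most $\eta^2/4$ if $N$ is absent. Suppose $\eta<1$, or that $N$ is absent and $\eta<2$. Then every $F_\theta$ is invertible on the imaginary axis and at infinity. By the argument principle, $\det F$ also has $2n$ zeros in the right half plane. Hence $2k\geq\deg F\geq2n$.
\end{proof}

For a pure system with $\ell=m$, all $2n$ Hankel singular values equal one, so the proposition agrees with the bound $\bar E_k\leq\tau_k$. A small amount of mixing in each mode is enough to make many of these values tiny.

\begin{example} \label{ex:chain}
For $r>0$, consider the degenerate optical parametric oscillator
\[
 A=-\diag(e^{-r},e^{r}),\qquad B=-C=\sqrt{2\cosh r}\,I_2,\qquad D=I_2.
\]
It satisfies \eqref{eq:pr} and has $P=Q=\cosh r\,\diag(e^r,e^{-r})$. Its mixing parameter is $r$, and its transfer function is
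\[
 \diag\left(\frac{s-e^{r}}{s+e^{-r}},\ \frac{s-e^{-r}}{s+e^{r}}\right).
\]
A cascade $\Gamma=\diag(\Gamma_q,\Gamma_p)$ of $n$ copies, run at any speeds, is admissible and has
\begin{equation} \label{eq:dc}
 \Gamma(0)=(-1)^n\diag(e^{2nr},e^{-2nr}).
\end{equation}
Append the copies one at a time, each much faster than those already present. Apply Lemma \ref{lem:cascade} to the two diagonal entries separately. In the limit, each new copy multiplies the Hankel singular values of $\Gamma_q$ and $\Gamma_p$ by $e^{2r}$ and $e^{-2r}$, and adds the values $e^{r}\cosh r$ and $e^{-r}\cosh r$. By induction, the speeds can be chosen so that all mixing parameters are arbitrarily close to $r$ and, at the same time, each $\sigma_j(\Gamma)$ is arbitrarily close to
\begin{equation} \label{eq:geometric}
 e^{(2n+1-2j)r}\cosh r,\qquad j=1,\ldots,2n.
\end{equation}
\end{example}

\begin{theorem} \label{thm:chain}
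Let $n\geq2$, $0<\eps\leq1$ and $r=\sqrt{2\eps/n}$. There is an admissible $n$-mode system $\Gamma$, with one input field, one output field and purity at least $e^{-\eps}$, that has the following properties.
\begin{enumerate}
\item For every $k<n$, we have $E_k(\Gamma)\geq1$ and $\bar E_k(\Gamma)\geq2$, whereas
\[
 \tau_k(\Gamma)\leq\tfrac12\coth r\;e^{-2(2k-n)r}.
\]
\item Every stable quasi-balanceable system $G'$ with one input and one output field, and any number of modes, satisfies $\|\Gamma-G'\|_\infty\geq re^{-2r}e^{\sqrt{8\eps n}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use Example \ref{ex:chain}. It suffices to verify strict inequalities for the limiting values. For the purity, $n\ln\cosh r<nr^2/2=\eps$. The sum of \eqref{eq:geometric} over $j>2k$ is less than
\[
 \frac{e^{(2n-1-4k)r}\cosh r}{1-e^{-2r}}=\tfrac12\coth r\;e^{-2(2k-n)r}.
\]
Together with Proposition \ref{prop:winding}, this proves the first statement.

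For the second, $\sigma_1(G')=\sigma_2(G')$, so \eqref{eq:weyl} gives $\|\Gamma-G'\|_\infty\geq\frac12(\sigma_1(\Gamma)-\sigma_2(\Gamma))$. The limiting value of the right side is $\frac12\sinh(2r)e^{2(n-1)r}>re^{2(n-1)r}$, and $2nr=\sqrt{8\eps n}$.
\end{proof}

For $3n/4\leq k<n$, the tail is at most $\frac12\coth r\,e^{-\sqrt{2\eps n}}$, which tends to zero for fixed $\eps$. Thus no inequality $E_k\leq f(\tau_k)$ with $f(0+)=0$ can hold uniformly over all admissible systems of purity at least $e^{-\eps}$.

\subsection{Systems attaining the exponent of the upper bound}

In Theorem \ref{thm:chain}, the lower bound on $E_{n-1}/\tau_{n-1}$ is of the order of the gain, whereas Theorem \ref{thm:upper} allows its square. To reach the square, we place a two-mode system in front of the cascade. Its momentum variables are barely visible at the output, but removing them forces an error in the position output. The cascade attenuates the momentum output and amplifies the position output.

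\begin{example} \label{ex:core}
Fix $0<\beta\leq1/2$ and let $t\geq0$ be small. Let $V_t$ be the system with two modes, two input fields and one output field in which positions and momenta evolve separately, according to
\begin{align*}
 A_q&=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},&
 B_q&=\begin{bmatrix}t&0\\0&2\end{bmatrix},& C_q&=[-\beta\ \ 0],& D_q&=[1\ \ 0],\\
 A_p&=\begin{bmatrix}-\beta t&1\\-1&-2\end{bmatrix},&
 B_p&=\begin{bmatrix}\beta&0\\0&2\end{bmatrix},& C_p&=[-t\ \ 0],& D_p&=[1\ \ 0].
\end{align*}
For a system of this form, \eqref{eq:pr} reads
\[
 A_q+A_p^\top+B_qB_p^\top=0,\quad C_q^\top=-B_pD_q^\top,\quad C_p^\top=-B_qD_p^\top,\quad D_qD_p^\top=1.
\]
These identities hold, so $V_t$ is admissible. Put $\phi(s)=2/(s+1)^2$ and $\psi(s)=(s+2)/(s+1)^2$, both of norm $2$. The position and momentum transfer functions are
\[
 g_t=[\,1-\beta t\psi\ \ \ {-\beta\phi}\,],\qquad h_t=[\,1-\beta t\psi\ \ \ {-t\phi}\,]+O(t^2),
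\]
with the remainder measured in $H^\infty$. Hence $\|h_t-D_p\|_\infty\leq\sqrt5\,t+O(t^2)$, and for small $t>0$
\begin{equation} \label{eq:smallh}
 \sigma_1(h_t)+\sigma_2(h_t)<6t.
\end{equation}
At $t=0$ the two controllability Gramians are
\[
 P_q=I,\qquad P_p=I+\frac{\beta^2}{4}\begin{bmatrix}5&-2\\-2&1\end{bmatrix}.
\]
The numbers $\nu_j^2$ are the eigenvalues of $P_qP_p$, so $\sinh^2r_j\leq3\beta^2/2$. By continuity, both mixing parameters of $V_t$ are less than $2\beta$ for small $t$.
\end{example}

\begin{lemma} \label{lem:core}
Fix $0<\beta\leq1/2$ and $L\geq1$, and put $\eta=\beta Lt/5$. For all sufficiently small $t>0$, there is no stable $2\times4$ transfer function $F$ with
\[
 \deg F\leq2,\qquad \|\diag(L,L^{-1})V_t-F\|_\infty\leq\eta,\qquad \|F\J F^\sim-\J\|_\infty\leq\eta^2.
\]
\end{lemma}
\begin{proof}
Suppose $F$ exists, and let $f_{ij}$ be the entries of $\diag(L^{-1},L)F$. The inputs are ordered as $(q_1,p_1,q_2,p_2)$. All remainders below are in norm, with constants depending only on $\beta$ and $L$. We have
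\begin{equation} \label{eq:near}
 [f_{ij}]=\begin{bmatrix}1&0&-\beta\phi&0\\0&1&0&0\end{bmatrix}+O(t),\qquad
 \|f_{11}-(1-\beta t\psi)\|_\infty\leq\frac{\beta t}{5}.
\end{equation}

We first use the degree bound. Write $\Hk_{ij}$ for the Hankel operator of $f_{ij}$. For $j\in\{2,4\}$, the operator
\[
 \begin{bmatrix}\Hk_{13}&\Hk_{1j}\\ \Hk_{23}&\Hk_{2j}\end{bmatrix}
\]
has rank at most two. Since $\deg\phi=2$, the number $\sigma_2(f_{13})=\beta\sigma_2(\phi)+O(t)$ is bounded away from zero. So $\Hk_{13}$ already has rank two, and its pseudoinverse $\Hk_{13}^+$ is $O(1)$. When a corner block has the rank of the whole operator, its Schur complement vanishes. Therefore $\Hk_{2j}=\Hk_{23}\Hk_{13}^+\Hk_{1j}=O(t^2)$, and \eqref{eq:riesz} gives
\begin{equation} \label{eq:const}
 f_{2j}=f_{2j}(\infty)+O(t^2),\qquad j\in\{2,4\}.
\end{equation}

We next use the commutation relation. The $(1,2)$ entry of $F\J F^\sim$ is unchanged by the rescaling of the rows, so
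\[
 f_{11}f_{22}^\sim-f_{12}f_{21}^\sim+f_{13}f_{24}^\sim-f_{14}f_{23}^\sim=1+O(t^2).
\]
By \eqref{eq:near}, this reduces to $f_{11}=2-f_{22}^\sim+\beta\phi f_{24}^\sim+O(t^2)$. By \eqref{eq:const}, we obtain $f_{11}=a+b\phi+O(t^2)$ with real constants $a,b$. Since $\phi(\imath)=-\imath$ and $\phi(\infty)=0$,
\[
 \Re f_{11}(\imath)-f_{11}(\infty)=O(t^2).
\]
On the other hand, $\psi(\imath)=\frac12-\imath$ and $\psi(\infty)=0$. The second part of \eqref{eq:near} then gives
\[
 |\Re f_{11}(\imath)-f_{11}(\infty)|\geq\frac{\beta t}{2}-\frac{2\beta t}{5}=\frac{\beta t}{10}.
\]
For small $t$ this is a contradiction.
\end{proof}

\begin{theorem} \label{thm:lower}
For every $n\geq3$ and $0<r\leq1$, there is an admissible $n$-mode system $G$, with two input fields and one output field, whose mixing parameters are all less than $r$ and for which
\[
 E_{n-1}(G)\geq\frac{r}{100}\,e^{4(n-2)r}\,\tau_{n-1}(G)>0.
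\]
\end{theorem}
\begin{proof}
Put $\beta=r/2$. Choose $r_0\in(0,r)$ so that $L=e^{2(n-2)r_0}$ satisfies $L^2\geq\frac35e^{4(n-2)r}$. Let $\Gamma$ be a cascade from Example \ref{ex:chain} with $n-2$ modes and parameter $r_0$. Choose its speeds so that its mixing parameters are less than $r$ and $\sigma_{2n-4}(\Gamma)>0$. By \eqref{eq:dc}, $\Gamma(0)=(-1)^n\diag(L,L^{-1})$.

Next fix $t>0$ so small that the conclusions of Example \ref{ex:core} and Lemma \ref{lem:core} hold, and that $\eta=\beta Lt/5<\sigma_{2n-4}(\Gamma)$. Consider the admissible $n$-mode systems
\[
 G_\Lambda(s)=\Gamma(s/\Lambda)V_t(s).
\]
By Lemma \ref{lem:cascade}, their mixing parameters are less than $r$ for large $\Lambda$. Two of their $2n$ Hankel singular values tend to those of $L^{-1}h_t$. So \eqref{eq:smallh} gives $\tau_{n-1}(G_\Lambda)<6t/L$ for large $\Lambda$.

We claim that $E_{n-1}(G_\Lambda)\geq\eta$ for large $\Lambda$. Otherwise there are $\Lambda_i\to\infty$ and $(n-1)$-mode models $[F_i\ \ N_i]$ of $G_{\Lambda_i}$ with error less than $\eta$. The $2\times4$ functions $F_i$ satisfy
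\[
 \deg F_i\leq2n-2,\qquad\|G_{\Lambda_i}-F_i\|_\infty\leq\eta,\qquad
 \|F_i\J F_i^\sim-\J\|_\infty\leq\|N_i\|_\infty^2\leq\eta^2.
\]
They are uniformly bounded, so Lemma \ref{lem:split} applies. Taking limits pointwise on the imaginary axis, we find
\[
 \|[\Gamma\ \ 0]-F_{\rm hi}\|_\infty\leq\eta,\qquad
 \|\Gamma(0)V_t-F_{\rm lo}\|_\infty\leq\eta,\qquad
 \|F_{\rm lo}\J F_{\rm lo}^\sim-\J\|_\infty\leq\eta^2.
\]
The first inequality and \eqref{eq:weyl} imply $\sigma_{2n-4}(F_{\rm hi})>0$. Hence $\deg F_{\rm hi}\geq2n-4$, and so $\deg F_{\rm lo}\leq2$. Then $(-1)^nF_{\rm lo}$ contradicts Lemma \ref{lem:core}, which proves the claim.

Take $G=G_\Lambda$ with $\Lambda$ large. Since $E_{n-1}(G)>0$, Theorem \ref{thm:upper} shows that $\tau_{n-1}(G)>0$. Finally,
\[
 \frac{E_{n-1}(G)}{\tau_{n-1}(G)}\geq\frac{\beta Lt/5}{6t/L}=\frac{rL^2}{60}\geq\frac{r}{100}\,e^{4(n-2)r}.\qedhere
\]
\end{proof}

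These systems have $S_{1/2}<nr$. Taking $r=1$ shows that the number $4$ in the exponent of Theorem \ref{thm:upper} cannot be decreased, even if $192k$ is replaced by an arbitrary polynomial in $n$.

\section{Application: How far the purity assumption can be relaxed} \label{sec:application}

For an admissible system with $n\geq2$ modes, let $\kappa(G)$ be the least constant $\kappa\geq0$ such that $E_k(G)\leq\kappa\,\tau_k(G)$ for all $1\leq k<n$. Let $K_n(\eps)$ be the supremum of $\kappa(G)$ over admissible $n$-mode systems of purity at least $e^{-\eps}$, with any numbers of input and output fields. Our lower bounds are for $E_k$ and our upper bounds are for $\bar E_k$. The results of this section therefore also hold when $\kappa$ is defined using $\bar E_k$.

\begin{theorem} \label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for all $n\geq3$ and $0<\eps\leq1$,
\[
 c_1\sqrt{\eps/n}\;e^{\sqrt{32\eps n}}\leq K_n(\eps)\leq c_2\,n\,e^{\sqrt{32\eps n}}.
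\]
The lower bound already holds for the removal of one mode from systems with two input fields and one output field.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:lower} with $r=\sqrt{2\eps/n}<1$. The purity is at least $e^{-nr^2/2}=e^{-\eps}$, and $4(n-2)r\geq\sqrt{32\eps n}-8$. This gives the lower bound.

Conversely, suppose $\sum_j\ln\cosh r_j\leq\eps$, and put $\bar r=S_{1/2}/n$. By convexity of $\ln\cosh$,
\[
 1+\frac{\bar r^2}{2}\leq\cosh\bar r\leq e^{\eps/n}\leq1+\frac\eps n+\frac{\eps^2}{n^2}.
\]
Consequently,
\begin{equation} \label{eq:jensen}
 S_{1/2}\leq\sqrt{2\eps n}\left(1+\frac{\eps}{2n}\right)\leq\sqrt{2\eps n}+\frac12.
\end{equation}
Theorem \ref{thm:upper} now gives the upper bound with $c_2=192e^2$.
\end{proof}

In particular, for a sequence $\eps_n\in(0,1]$, the ratio $K_n(\eps_n)$ is polynomially bounded if and only if $\eps_n=O((\ln n)^2/n)$.

The estimate \eqref{eq:jensen} also settles the distance to the quasi-balanceable class. By Theorem \ref{thm:gain}, an admissible system with $n\geq3$ modes and purity at least $e^{-\eps}$ is within $1+e^{1+\sqrt{8\eps n}}$ of every stable completely passive system with the same input and output dimensions, since the latter has norm one. The second part of Theorem \ref{thm:chain} is therefore sharp up to a factor $O(\sqrt{n/\eps})$.

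Purity is only one way to measure closeness to a pure state. The following corollary identifies which of the R\'enyi entropies are adequate for model reduction.

\begin{corollary} \label{cor:renyi}
Fix $\alpha\in(0,\infty]$ and $\eps>0$. The supremum of $\kappa(G)$ over admissible $n$-mode systems with $S_\alpha\leq\eps$ is bounded by a polynomial in $n$ if and only if $\alpha\leq1/2$. In that case it is at most $192ne^{4\eps}$.
\end{corollary}
\begin{proof}
If $\alpha\leq1/2$, then $S_{1/2}\leq S_\alpha\leq\eps$, and Theorem \ref{thm:upper} applies.

If $\alpha>1/2$, choose $a$ with $1/2<a<\min(\alpha,1)$. When all mixing parameters are at most $r\leq1$, we have $\xi_j\leq r^2/4$. Then \eqref{eq:renyi} gives $S_\alpha\leq S_a\leq C_anr^{2a}$, with $C_a$ depending only on $a$. For large $n$, apply Theorem \ref{thm:lower} with $r=(\eps/(C_an))^{1/(2a)}$. The resulting systems have $S_\alpha\leq\eps$ and $\kappa(G)\geq\exp(cn^{1-1/(2a)})$, where $c>0$ is independent of $n$.
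\end{proof}

\section{Conclusion} \label{sec:conclusion}

We have determined how the model reduction guarantee for admissible systems with a pure steady state deteriorates under mixing. At a fixed purity level $e^{-\eps}$, with $0<\eps\leq1$, the worst-case cost of physical realizability grows as $\exp(\sqrt{32\eps n})$ up to polynomial factors, and no method that returns a stable physically realizable model avoids it. A bound on the R\'enyi entropy of order $1/2$ limits the cost to a factor linear in the reduced order, while a bound on an entropy of higher order gives no polynomial control.

Two limitations remain. Our examples use widely separated decay rates, so they do not determine the worst case when the ratio of those rates is restricted. We also have not decided whether the factor $k$ in Theorem \ref{thm:upper} is necessary.

\end{document}
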